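\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\Prob}{\mathsf P}
\newcommand{\E}{\mathsf E}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\ind}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Inconsistency of Drift Parameter Estimators at Prescribed Points for Periodic Stochastic Differential Equations Driven by Fractional Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two discrete-time estimators of $\theta$ in the equation $dX=\theta a(X)\,dt+b(X)\,dB^H$, $H>1/2$. Mishura, Ral'chenko, Seleznev and Shevchenko proved them consistent when $a$ and $b$ are bounded away from zero. We examine how far the assumption on $a$ can be relaxed for sufficiently regular periodic coefficients with $b>0$. At $\theta\ne0$ the estimators are consistent if and only if the solution has non-zero asymptotic speed. The main result is that, already for $b=1$ and trigonometric polynomials $a$, the ratio of this speed to $\theta$ can approximate any even continuous function on a given interval $[-R,R]$. When $a/b^2$ has non-zero mean, the possible sets of inconsistency in $[-R,R]$ are exactly the finite symmetric sets not containing zero. We also show that, for any $r<\infty$, the estimators can fail for a smooth $a$ arbitrarily close to the constant $1$ in $L_r$-mean.
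\end{abstract}

\section*{Introduction}

Let $B^H$ be fractional Brownian motion (fBm), that is, the continuous zero-mean Gaussian process with $B^H_0=0$ and $\E(B^H_t-B^H_s)^2=|t-s|^{2H}$. For $H>1/2$ its increments have long memory, and a basic non-linear model with such noise is
\begin{equation}\label{sde}
X_t=X_0+\theta\int_0^ta(X_s)\,ds+\int_0^tb(X_s)\,dB^H_s .
\end{equation}

Likelihood estimators of $\theta$ were studied in \cite{KLB,TV}, and some simpler alternatives in \cite{KMM}. More recent results on non-linear drifts \cite{HNZ,LNT,PTV} rest on dissipativity assumptions, which exclude bounded coefficients. For bounded coefficients, Mishura, Ral'chenko, Seleznev and Shevchenko \cite{MRSS} introduced two explicit estimators that use observations with step $2^{-n}$ on $[0,2^n]$. They proved strong consistency under their condition (D), which says that $|a|$ and $|b|$ are bounded away from zero. They also discussed whether it would be enough for the positive values of $a/b$ to predominate. They rejected this idea on the basis of a simulation with $a(x)=2\cos x+1$ and $b(x)=2\sin x+3$.

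This paper treats that question for $H\in(1/2,1)$ and periodic coefficients with $b>0$, under the regularity assumptions of \cite{MRSS}. The limit of $X_t/t$ is then a fixed positive multiple of $\theta m(\theta)$, where $m$ is an even analytic function and $m(0)$ has the sign of the mean of $a/b^2$. We show that both estimators are consistent if $m(\theta)\ne0$ and inconsistent if $m(\theta)=0$. For Wiener noise, the classical formula for the current in a tilted periodic potential \cite{Reimann} shows that $m$ has the sign of $m(0)$ everywhere. Our main results are two constructions, both with $b=1$, which show how different the fractional case is.

First, on a bounded interval $m$ can be made arbitrarily close to any even continuous function. With $a$ of mean $1$, its zeros in $[-R,R]$ can be made to form any given finite symmetric set not containing $0$, and no other sets are possible. The ratio $m/m(0)$ can even be prescribed approximately as a function of $(\theta,H)$ on a compact subset of $(0,\infty)\times(1/2,1)$ (Theorem~\ref{th:univ}). Second, no integral measure of closeness of $a$ to the constant $1$ can replace condition (D): the estimators may fail although $a=1$ on all but an arbitrarily small part of the period and the mean of $|a-1|^r$ is arbitrarily small, for any given $r<\infty$ (Theorem~\ref{th:comb}). Thus the conclusion drawn in \cite{MRSS} is right. In the example simulated there, however, both estimators are strongly consistent for every $\theta$.

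Motion against the mean force is known in physics as the ratchet effect \cite{Reimann}. Directed transport under fractional Gaussian noise was observed numerically by Ai, He and Zhong \cite{AHZ}, and multiple reversals of the current were found in other ratchet models, for example in \cite{KL}. Prescribing the whole speed curve requires more than the existence of a current. Its key step is to prove that no odd-order term in the expansion of the speed in powers of the drift vanishes identically (Lemma~\ref{lem:nonzero}).

Section~\ref{sec:prelim} collects the tools: a splitting of fBm, a variance bound, and properties of the speed. Section~\ref{sec:estim} contains the consistency criterion. Section~\ref{sec:ex} gives the two constructions and returns to the example of \cite{MRSS}.

\section{Preliminaries}\label{sec:prelim}

Fix $H\in(1/2,1)$ and write $B=B^H$. The letters $C$ and $c$ stand for positive non-random constants that may vary between formulas. The average of a periodic function $\psi$ over its period is $\av\psi$.

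For a step function $\phi$ put
$$
\norm\phi_H^2=\Var\int\phi\,dB=H(2H-1)\iint\phi(s)\phi(t)|t-s|^{2H-2}\,ds\,dt .
$$
Let $q=1/(1-H)$. The homogeneous Sobolev space of order $H-1/2$ consists of the functions $u\in L_q(\R)$ with
$$
[u]^2=c_H\iint_{\R^2}\frac{(u(t)-u(s))^2}{|t-s|^{2H}}\,ds\,dt<\infty .
$$
We use three standard facts about it: duality, for a suitable choice of $c_H$, and the Sobolev and Hardy inequalities (see \cite[Section 1.3]{BCD} and \cite{FS}). They read
\begin{equation}\label{sobolev}
\norm\phi_H=\max_{[u]\le1}\int\phi u\,dt,\qquad \norm u_{L_q}\le C[u],\qquad \int\frac{u(t)^2\,dt}{|t-t_0|^{2H-1}}\le C[u]^2 .
\end{equation}
If a function $z$ vanishes on at least half of a bounded interval $I$, then also
\begin{equation}\label{poincare}
\norm z_{L_q(I)}^2\le C\iint_{I^2}\frac{(z(t)-z(s))^2}{|t-s|^{2H}}\,ds\,dt ,
\end{equation}
with $C$ independent of $I$. Indeed, both sides scale in the same way, so we may take $I=[0,1]$. The double integral is then at least $\frac12\int_Iz^2$, and \eqref{poincare} follows from the Sobolev embedding on $[0,1]$, see \cite[Theorem 6.7]{DPV}.

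\subsection{Splitting of fractional Brownian motion}

The first lemma is a form of local nondeterminism \cite{Berman}. We need its constant to be independent of the number of intervals.

\begin{lemma}\label{lem:lnd}
There is $\kappa\in(0,1)$, which can be chosen uniformly for $H$ in a compact subset of $(1/2,1)$, such that for every step function $\phi$ and all disjoint intervals $I_1,\dots,I_n$
$$
\norm\phi_H^2\ge\kappa\sum_j\norm{\phi\ind_{I_j}}_H^2 .
$$
\end{lemma}
\begin{proof}
Hardy's inequality at the endpoints of an interval $I$ gives
$$
[u\ind_I]^2\le[u]^2+2c_H\int_Iu(t)^2\int_{\R\setminus I}|t-s|^{-2H}\,ds\,dt\le C_0[u]^2 .
$$
Here $C_0$ is locally bounded in $H$, because the sharp Hardy constant \cite{FS} is continuous in $H$. Let $\Sigma=\sum_j\norm{\phi\ind_{I_j}}_H^2$. Choose $u_j$ with $[u_j]^2=\int_{I_j}\phi u_j=\norm{\phi\ind_{I_j}}_H^2$ and set $u=\sum_ju_j\ind_{I_j}$. At most two summands contribute to any difference $u(t)-u(s)$, so $[u]^2\le2\sum_j[u_j\ind_{I_j}]^2\le2C_0\Sigma$. Hence $\Sigma=\int\phi u\le\norm\phi_H(2C_0\Sigma)^{1/2}$.
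\end{proof}

A Gaussian conditional variance is the least mean square error of linear prediction. Therefore, for $0\le s_0<\dots<s_n$ and real $K_j$,
\begin{equation}\label{lnd}
\Var\Big(\sum_{j=1}^nK_j(B_{s_j}-B_{s_{j-1}})\Bigm|B_s,\ s\le s_0\Big)\ge\kappa\sum_{j=1}^nK_j^2(s_j-s_{j-1})^{2H}.
\end{equation}

Let $\sigma^2=\kappa/2$. Let $U$ be the continuous process with $U_0=0$ whose pieces $(U_{j+t}-U_j)_{t\in[0,1]}$, $j=0,1,\dots$, are independent copies of $\sigma B$. By Lemma~\ref{lem:lnd}, $\Var\int\phi\,dU\le\frac12\norm\phi_H^2$, so the difference of the covariances of $B$ and $U$ is again a covariance. All our statements depend only on the law of $B$. We may thus assume that
\begin{equation}\label{split}
B=U+W,\qquad \tfrac12\norm\phi_H^2\le\Var\int\phi\,dW\le\norm\phi_H^2,
\end{equation}
where $W$ is a continuous centered Gaussian process independent of $U$.

\subsection{Speed and fluctuations of solution with periodic drift}

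Let $g$ be a Lipschitz function with period $p$. Denote by $\varphi_{s,t}(y)$ the value at time $t$ of the solution of
$$
dY=g(Y)\,dt+dB,\qquad Y_s=y .
$$
Each map $\varphi_{s,t}$ is an increasing homeomorphism commuting with the shift by $p$. The speed defined next is the rotation number of this flow; for random circle maps in general see \cite{LL}.

\begin{lemma}\label{lem:speed}
There is a number $v(g)$ such that $\varphi_{0,t}(y)/t\to v(g)$ almost surely for each $y$. For all $y$ and $t>0$
\begin{equation}\label{subadd}
tv(g)\le p\,\E\Big\lceil\frac{\varphi_{0,t}(y)-y}p\Big\rceil,\qquad |\E\varphi_{0,t}(y)-y-tv(g)|\le p .
\end{equation}
The speed $v(g)$ is non-decreasing in $g$, and it vanishes if a translate of $g$ is odd. Moreover,
\begin{equation}\label{symm}
v(-g)=-v(g),\qquad v\big(N^{1/H-1}g(N\,\cdot)\big)=N^{1/H-1}v(g),\quad N>0 .
\end{equation}
\end{lemma}
\begin{proof}
The variables $\lceil(\varphi_{s,t}(y)-y)/p\rceil$ are subadditive, and their analogues with the floor function are superadditive. The increments of $B$ are stationary and ergodic. Kingman's theorem therefore gives a non-random limit along the multiples of any $t$, together with \eqref{subadd}. The limit exists in continuous time because $\varphi_{0,t}(y)-B_t$ is Lipschitz in $t$ and $B_t/t\to0$. It does not depend on $y$ because $y\mapsto\varphi_{0,t}(y)-y$ has oscillation at most $p$.

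Monotonicity follows from the comparison theorem for ordinary differential equations. The claim about odd drifts follows from the symmetry of $B$, and the scaling relation from self-similarity. Finally, $\varphi_{0,t}^{-1}$ is the time $t$ map for the drift $-g$ and the fBm $(B_{t-s}-B_t)_{s\in[0,t]}$. The oscillation bound gives $|\varphi_{0,t}^{-1}(0)+\varphi_{0,t}(0)|\le p$. Taking expectations and using \eqref{subadd}, we get $v(-g)=-v(g)$.
\end{proof}

Put $Y_t=\varphi_{0,t}(0)$. Given $W$, the sequence $Y_j$ mod $p$ is a Markov chain on the circle $\R/p\mathbb Z$, with transition operators
$$
P_j\psi(y)=\E[\psi(\varphi_{j,j+1}(y))\mid W] .
$$
We define them for every continuous path $W$ by integrating out $U$. Then $P_j$ depends only on the increments of $W$ in $[j,j+1]$. The circle carries normalized Lebesgue measure.

\begin{lemma}\label{lem:doeblin}
There are $C$ and $\varrho\in(0,1)$, independent of $j$ and $W$, such that
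$$
\sup|P_j\psi|\le C\norm\psi_{L_2},\qquad \osc P_j\psi\le\varrho\osc\psi .
$$
\end{lemma}
\begin{proof}
Take $j=0$. On $[0,1]$ write $U_t=U^\circ_t+\xi r(t)$, where $\xi=U_1$ and $r(t)=\frac12(1+t^{2H}-(1-t)^{2H})$. Then $\xi$ is independent of $U^\circ$, and $r$ increases from $0$ to $1$. Fix $y$, $W$ and $U^\circ$, and let $L$ be the Lipschitz constant of $g$. The difference of the solutions corresponding to two values $\xi,\xi'$ satisfies a linear equation. At time $1$ it equals
$$
(\xi-\xi')\int_0^1\exp\Big(\int_s^1\ell_t\,dt\Big)dr(s),\qquad\text{where }|\ell_t|\le L .
$$
So $\xi\mapsto\varphi_{0,1}(y)$ has an inverse $\Xi$ with $e^{-L}\le\Xi'\le e^L$. If $\gamma$ is the Gaussian density of $\xi$, then $\varphi_{0,1}(y)$ mod $p$ has the conditional density $\sum_{k\in\mathbb Z}\gamma(\Xi(z+kp))\,\Xi'(z+kp)$. The gaps between the points $\Xi(z+kp)$ lie in $[pe^{-L},pe^L]$, so this density lies between two positive constants. Both assertions follow.
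\end{proof}

\begin{lemma}\label{lem:var}
Let $Z_j=\Psi_j\big(Y_j,(B_{j+t}-B_j)_{t\in[0,1]}\big)$, where $\Psi_j$ is measurable and $p$-periodic in its first argument. Suppose that $|\Psi_j(y,\omega)|\le\Psi_j^*(\omega)$ and $\E\Psi_j^*(B)^2\le\alpha_j^2$. Then for every integer $T\ge1$
$$
\Var\sum_{j<T}Z_j\le CT^{2H-1}\sum_{j<T}\alpha_j^2,
$$
where $C$ depends only on $g$ and $H$.
\end{lemma}
\begin{proof}
We start with a bound on the dependence between distant pieces of $W$; for fBm itself compare \cite{NS}. Let $I$ and $J$ be intervals with integer endpoints at distance $D\ge1$, with $I$ on the left. Let $\phi,\phi'$ be step functions supported in $I,J$. Their integrals with respect to $W$ have the same covariance as their integrals with respect to $B$. For $s\in I$ and $t\in J$,
$$
(t-s)^{2H-2}=C\int_0^\infty e^{-x(\sup I-s)}\,e^{-xD}\,e^{-x(t-\inf J)}\,x^{1-2H}\,dx .
$$
The first exponential is an average of indicators of subintervals $I'\subset I$, and $|\int_{I'}\phi|\le[\ind_{I'}]\norm\phi_H\le C|I|^{1-H}\norm\phi_H$. The third is treated in the same way. In view of \eqref{split}, the correlation of $\int\phi\,dW$ and $\int\phi'\,dW$ is at most
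\begin{equation}\label{corr}
C(|I||J|)^{1-H}D^{2H-2}.
\end{equation}
For two jointly Gaussian families, the maximal correlation between square integrable functionals equals that between linear ones \cite{KR}. Hence \eqref{corr} bounds the correlation of any square integrable functionals of the increments of $W$ in $I$ and in $J$.

Let $\psi_j(y)$ and $M_j$ be the conditional expectations, given $W$, of $\Psi_j(y,\cdot)$ and $\Psi_j^*$ evaluated at the $j$th piece of $B$. Then $|\psi_j|\le M_j$ and $\E M_j^2\le\alpha_j^2$. For $i<j$, the Markov property and Lemma~\ref{lem:doeblin} give
\begin{equation}\label{condcov}
|\Cov(Z_i,Z_j\mid W)|\le M_i\osc(P_{i+1}\cdots P_{j-1}\psi_j)\le2M_iM_j\varrho^{j-i-1}.
\end{equation}
Next put $\chi_{-1}=0$, $\chi_0=\psi_j$, $\chi_r=P_{j-r}\chi_{r-1}$ and $D_{j,r}=\chi_r(0)-\chi_{r-1}(0)$. Then $\E[Z_j\mid W]=\sum_{r=0}^jD_{j,r}$. We have $|D_{j,r}|\le CM_j\varrho^r$, and $D_{j,r}$ depends only on the increments of $W$ in $[j-r,j+1]$. Using \eqref{corr} if $r'+1\le(j-i)/2$, and the Cauchy--Schwarz inequality otherwise, we get
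$$
|\Cov(D_{i,r},D_{j,r'})|\le C\alpha_i\alpha_j\varrho^{r+r'}(r+1)(r'+1)(j-i)^{2H-2}.
$$
Summing over $r,r'$ and adding the expectation of \eqref{condcov} yields $|\Cov(Z_i,Z_j)|\le C\alpha_i\alpha_j(1+|i-j|)^{2H-2}$. It remains to use $2\alpha_i\alpha_j\le\alpha_i^2+\alpha_j^2$ and sum over $i,j<T$.
\end{proof}

\subsection{Dependence of speed on drift}

Write $e_k(y)=e^{\ii ky}$ and $g=\sum_k\hat g_ke_k$, with frequencies in $(2\pi/p)\mathbb Z$. For Lipschitz $g$ the norm $|g|_1=\sum|\hat g_k|$ is finite. For $K\in\R^n$ and $\Delta\in\R_+^n$ put $s_j=\Delta_1+\dots+\Delta_j$ and
$$
V(K,\Delta)=\Var\sum_{j=1}^nK_j(B_{s_j}-B_{s_{j-1}}),\qquad G(K)=K_1\cdots K_n\int_{\R_+^n}e^{-V(K,\Delta)/2}\,d\Delta .
$$
We set $G(K)=0$ if some $K_j=0$. Otherwise, by \eqref{lnd} and self-similarity,
\begin{equation}\label{Gbound}
|G(K)|\le C^n\prod_j|K_j|^{1-1/H},\qquad G(NK)=N^{n(1-1/H)}G(K),\quad N>0 .
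\end{equation}

\begin{theorem}\label{th:series}
\begin{enumerate}[(i)]
\item If $g_0,g_1$ are Lipschitz and $p$-periodic, then $z\mapsto v(g_0+zg_1)$ is real-analytic on $\R$.
\item Put $v_0(g)=\av g$ and, for $n\ge1$,
$$
v_n(g)=\ii^n\sum_{k_0+\dots+k_n=0}\hat g_{k_0}\cdots\hat g_{k_n}\,G(k_0,\,k_0+k_1,\,\dots,\,k_0+\dots+k_{n-1}).
$$
There is $C_1$, depending only on $p$ and $H$ and locally bounded in $H$, such that $|v_n(g)|\le C_1^n|g|_1^{n+1}$. If $C_1|g|_1<1$, then $v(g)=\sum_{n\text{ even}}v_n(g)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\omega$ be either $B$, or $\sigma B$ plus a fixed continuous function vanishing at $0$. Let $Y_t=y+\int_0^tg(Y_s)\,ds+\omega_t$. Differentiating $s\mapsto e_K(Y_s+\omega_t-\omega_s)$, we get
$$
e_K(Y_t)=e_K(y+\omega_t)+\ii K\sum_{K'}\hat g_{K'-K}\int_0^te_K(\omega_t-\omega_s)\,e_{K'}(Y_s)\,ds .
$$
We claim that iteration gives, with $K_1=K$, $t_0=t$ and $t_{n+1}=0$,
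\begin{equation}\label{dyson}
\begin{split}
\E e_K(Y_t)=\sum_{n\ge0}\ii^n&\sum_{K_2,\dots,K_{n+1}}e_{K_{n+1}}(y)\prod_{j=1}^nK_j\hat g_{K_{j+1}-K_j}\\
&\times\int_{t>t_1>\dots>t_n>0}\E\prod_{j=1}^{n+1}e_{K_j}(\omega_{t_{j-1}}-\omega_{t_j})\,dt_1\cdots dt_n .
\end{split}
\end{equation}
Condition on $\omega$ up to time $t_n$ and apply \eqref{lnd}. The expectation inside the integral is then bounded in modulus by $\prod_{j\le n}\exp(-cK_j^2(t_{j-1}-t_j)^{2H})$. Since $|K|e^{-cK^2s^{2H}}\le Cs^{-H}$, the coefficient of $e_{K'}(y)$ in the $n$th term is bounded by
\begin{equation}\label{matrix}
\frac{(Ct^{1-H})^n}{\Gamma(1+n(1-H))}\,|\hat g|^{*n}(K'-K),
\end{equation}
where $*n$ denotes the convolution power. If $g$ is a trigonometric polynomial, all sums in the iteration are finite. The remainder after $n$ steps is the $n$th term with $Y_{t_n}$ in place of $y+\omega_{t_n}$. By the same argument it is bounded by the sum of \eqref{matrix} over $K'$, which tends to zero. This proves \eqref{dyson} for such $g$. The general case follows by taking partial Fourier sums, using Gronwall's lemma on the left and \eqref{matrix} on the right.

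(ii) The bound on $v_n$ follows from \eqref{Gbound}, since non-zero frequencies have modulus at least $2\pi/p$. Take $\omega=B$, multiply \eqref{dyson} by $\hat g_K$, sum over $K$, and average over $y$. Only the terms with $K_{n+1}=0$ remain. Put $k_0=K_1$, $k_j=K_{j+1}-K_j$ and $\Delta_j=t_{j-1}-t_j$. We obtain the series $\sum_nv_n(g)$ with each integral in $G$ restricted to $\Delta_1+\dots+\Delta_n<t$. By dominated convergence, $\av{\E g(\varphi_{0,t}(\cdot))}\to\sum_nv_n(g)$ as $t\to\infty$. The time average of the left side tends to $v(g)$ by \eqref{subadd}. Since $v_n$ is homogeneous of degree $n+1$ and $v(-g)=-v(g)$, the terms with odd $n$ vanish.

(i) We perturb a product of uniformly contracting operators, in the spirit of Ruelle \cite{Ruelle}. Apply \eqref{dyson} on $[j,j+t]$, $t\le1$, conditionally on $W$, with $g=g_0+zg_1$. By \eqref{matrix} and Young's convolution inequality, the right side defines operators $P^z_{j,t}$ on $L_2$ of the circle for all complex $z$. They fix constants and are entire in $z$. For bounded $z$ their norms are bounded uniformly in $j$, $t$ and $W$. For real $z$ the operator $P_j^z=P^z_{j,1}$ is the transition operator of Lemma~\ref{lem:doeblin}. Define the entire functions
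$$
u_j(z)=\E\av{P_0^z\cdots P^z_{j-1}Q_j^z},\qquad Q_j^z=\int_0^1P^z_{j,t}(g_0+zg_1)\,dt .
$$
For real $z$ we have $n^{-1}\sum_{j<n}u_j(z)\to v(g_0+zg_1)$ by \eqref{subadd}. By Vitali's theorem, it suffices to bound $u_j$, uniformly in $j$, in a complex disc around each real $z_0$.

Let $|\psi|_\circ=\norm{\psi-\av\psi}_{L_2}$. By Lemma~\ref{lem:doeblin} there is $r$ such that every product of $r$ consecutive operators $P_i^{z_0}$ contracts this seminorm by the factor $1/4$. By Cauchy's estimates, the same products of the $P_i^z$ contract it by the factor $1/2$ in a disc around $z_0$ that does not depend on $i$ or $W$. In this disc $\psi_i=P_i^z\cdots P_{j-1}^zQ_j^z$ satisfies $|\psi_i|_\circ\le C2^{-(j-i)/r}$. Since constants are fixed, $|\av{\psi_i}-\av{\psi_{i+1}}|\le C|\psi_{i+1}|_\circ$. Summing over $i$ gives $|u_j(z)|\le C$.
\end{proof}

\section{Drift parameter estimation}\label{sec:estim}

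We return to equation \eqref{sde}, with a pathwise integral and non-random $X_0$, and assume:
\begin{enumerate}
\item[(P)] $a$ and $b$ have a common period, $a$ is Lipschitz, $b>0$, and $b'$ is H\"older continuous of some order greater than $1/H-1$.
\end{enumerate}
This implies conditions (A)--(C) of \cite{MRSS}, so the solution exists and is unique. Nothing is assumed about the sign of $a$.

Let $F(x)=\int_{X_0}^xdz/b(z)$. By the chain rule, $Y=F(X)$ solves
$$
dY=\theta f(Y)\,dt+dB,\qquad Y_0=0,\qquad f=(a/b)\circ F^{-1},
$$
and $f$ is Lipschitz and periodic. Define
$$
m(\theta)=\frac{v(\theta f)}\theta\quad(\theta\ne0),\qquad m(0)=\av f=\frac{\av{a/b^2}}{\av{1/b}} .
$$
By \eqref{symm} and Theorem~\ref{th:series}, $m$ is even and real-analytic. Also $X_t/t\to\theta m(\theta)/\av{1/b}$ almost surely.

Put $T=2^n$, $h=2^{-n}$ and $t_k=kh$. The two estimators of \cite{MRSS} are
$$
\hat\theta_n=\frac{\sum_{k=1}^{T^2-1}w_k\,(X_{t_k}-X_{t_{k-1}})/b(X_{t_{k-1}})}{h\sum_{k=1}^{T^2-1}w_k\,a(X_{t_{k-1}})/b(X_{t_{k-1}})},\qquad w_k=w(t_k/T),
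$$
with $w(x)=(x(1-x))^{1/2-H}$ for the first and $w=1$ for the second. We set $\hat\theta_n=\infty$ if the denominator is zero.

\begin{theorem}\label{th:crit}
Assume (P), and let $\hat\theta_n$ be either of the two estimators.
\begin{enumerate}[(i)]
\item If $m(\theta)\ne0$, then $\hat\theta_n-\theta=o(n^\eps2^{-\rho n})$ almost surely for every $\eps>0$, where $\rho=(1-H)\wedge(2H-1)$.
\item If $m(\theta)=0$, then $\limsup_n\Prob(|\hat\theta_n-\theta|\le\eps)\le C\eps^{2/3}$ for every $\eps>0$. In particular, no subsequence of $\hat\theta_n$ converges to $\theta$ in probability.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\hat\theta_n-\theta=(E_n+R_n)/A_n$, where
\begin{gather*}
A_n=h\sum_kw_kf(Y_{t_{k-1}}),\qquad E_n=\sum_kw_k(B_{t_k}-B_{t_{k-1}}),\qquad R_n=\sum_kw_kr_k,\\
r_k=\frac{X_{t_k}-X_{t_{k-1}}}{b(X_{t_{k-1}})}-\theta hf(Y_{t_{k-1}})-(B_{t_k}-B_{t_{k-1}}).
\end{gather*}
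Let $\xi_k=h+\sup_{t\in[t_{k-1},t_k]}|B_t-B_{t_{k-1}}|$. Every moment of $\xi_k/h^H$ is bounded uniformly in $n$ and $k$. The oscillation of $Y$ on $[t_{k-1},t_k]$ is at most $C\xi_k$. Since $(F^{-1})'=b\circ F^{-1}$ is Lipschitz, Taylor's formula gives $|r_k|\le C\xi_k^2$.

We have $1\le w_k\le Cw(t/T)$ for $t\in(t_{k-1},t_k)$, and $w\in L_2[0,1]$. So the numbers $\beta_j=h\sum_{j<t_k\le j+1}w_k$ satisfy $\sum_j\beta_j^2\le CT$, and $\Sigma_n=\sum_j\beta_j$ lies between $T/2$ and $CT$. Group the terms of $A_n$, $E_n$ and $R_n$ by unit time intervals. Lemma~\ref{lem:var} applies with $\alpha_j=C\beta_j$ to the first two sums and with $\alpha_j=Ch^{2H-1}\beta_j$ to the third. Thus
\begin{equation}\label{vars}
\Var A_n\le CT^{2H},\qquad (T-h)^{2H}\le\Var E_n\le CT^{2H},\qquad\Var R_n\le Ch^{4H-2}T^{2H}.
\end{equation}
The lower bound holds because $w_k\ge1$ and the increments of $B$ are positively correlated.

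Next, $|\int_0^t\E f(Y_s)\,ds-m(\theta)t|\le C$ for all $t$. For $\theta\ne0$ this is \eqref{subadd}, and for $\theta=0$ it follows from $|\E f(B_s)-\av f|\le|f|_1e^{-cs^{2H}}$. The maximum and the total variation of the sequence $w_k$ are at most $CT^{2H-1}$. Replacing $hf(Y_{t_{k-1}})$ by $\int_{t_{k-1}}^{t_k}f(Y_s)\,ds$ and summing by parts, we get
$$
|\E A_n-m(\theta)\Sigma_n|\le CTh^H+CT^{2H-1}\le CT^H .
$$
Together with \eqref{vars}, this gives
\begin{equation}\label{denom}
\E(A_n-m(\theta)\Sigma_n)^2\le CT^{2H}.
\end{equation}

(i) By \eqref{denom} and the Borel--Cantelli lemma, $A_n/\Sigma_n\to m(\theta)$ almost surely. Every moment of $E_n/T^H$ and of $R_n/T^{2-2H}$ is bounded in $n$, so both sequences are $o(n^\eps)$ almost surely. The claim follows.

(ii) For any $M>0$, the probability that $|\hat\theta_n-\theta|\le\eps$ is at most
$$
\Prob(|A_n|>MT^H)+\Prob(|R_n-\E R_n|>\eps MT^H)+\Prob(|E_n+\E R_n|\le2\eps MT^H).
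$$
The first term is at most $CM^{-2}$ by \eqref{denom}, and the second tends to zero by \eqref{vars}. The third is at most $C\eps M$, because $E_n$ is Gaussian with variance at least $cT^{2H}$. Take $M=\eps^{-1/3}$.
\end{proof}

We call $\mathcal N=\{\theta:m(\theta)=0\}$ the \emph{inconsistency set}.

\begin{corollary}\label{cor:discrete}
Assume (P) and $\av{a/b^2}\ne0$. Then $\mathcal N$ is symmetric, does not contain $0$, and has finitely many points in each bounded interval. If in addition $a\ge0$, then $\mathcal N$ is empty.
\end{corollary}
\begin{proof}
The function $m$ is even and analytic, and $m(0)\ne0$. If $a\ge0$, then $v(\theta f)$ is non-decreasing in $\theta$ and positive for small $\theta>0$.
\end{proof}

\section{Examples}\label{sec:ex}

In the first two subsections $b=1$, so that $m(\theta)=v(\theta a)/\theta$ and $m(0)=\av a$. By a trigonometric polynomial we mean a real one, of any period.

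\subsection{Prescribed speed and prescribed inconsistency set}

Let $\mathcal O_n$ be the set of vectors $k=(k_0,\dots,k_n)\in\R^{n+1}$ with zero sum and with no vanishing proper non-empty subsum. It is open in the hyperplane $\sum k_j=0$. Each ordering $\pi$ of the entries of $k$ gives a vector $K^\pi\in(\R\setminus\{0\})^n$ of the first $n$ partial sums. The symmetrized kernel of $v_n$ is
$$
S_n(k)=\sum_\pi G(K^\pi),\qquad k\in\mathcal O_n .
$$
By \eqref{lnd} it is jointly continuous in $k$ and $H$. Its terms have both signs, and for Wiener noise they cancel completely.

\begin{lemma}\label{lem:nonzero}
For every $H\in(1/2,1)$ and every even $n\ge2$, the function $S_n$ is not identically zero on $\mathcal O_n$.
\end{lemma}
\begin{proof}
We run an induction that alternates between $S_n$ and a companion kernel. Put
$$
\tilde G(K)=K_1\cdots K_n\int_{\R_+^n}\Big(\sum_jK_j\Delta_j\Big)e^{-V(K,\Delta)/2}\,d\Delta,\qquad\tilde S_n(k)=\sum_\pi\tilde G(K^\pi).
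$$
By \eqref{lnd} we may differentiate under the integral sign, so $G$ and $\tilde G$ are smooth on $(\R\setminus\{0\})^n$. Let $n\ge1$ and $k\in\mathcal O_n$. For small $\eps>0$ the vector $k^\eps=(k_0-\eps,k_1,\dots,k_n,\eps)$ belongs to $\mathcal O_{n+1}$. Put $\eta=\eps^{1/H-1}$ and $\lambda_j=\int_0^\infty r^je^{-r^{2H}/2}\,dr$. We claim that, as $\eps\to0$,
\begin{equation}\label{soft}
S_{n+1}(k^\eps)\to-\tilde S_n(k),\qquad \eta^2\tilde S_{n+1}(k^\eps)\to2\lambda_1S_n(k).
\end{equation}
Since $\tilde S_1(1,-1)=2\lambda_1>0$, this shows in turn that $S_2,\tilde S_3,S_4,\tilde S_5,\dots$ are not identically zero.

To prove \eqref{soft}, fix an ordering of the entries of $k$, with partial sums $K$. The new entry $\eps$ can be inserted in $n+2$ places.

\emph{Interior places.} If $\eps$ comes after $j$ old entries, $1\le j\le n$, the partial sums tend to $(K_1,\dots,K_j,K_j,\dots,K_n)$. At this vector $V$ depends on the two lengths attached to $K_j$ only through their sum. So the value of $G$ there is $K_1\cdots K_n\int K_j\Delta_je^{-V(K,\Delta)/2}\,d\Delta$. The interior places together thus contribute $\tilde G(K)+o(1)$ to $S_{n+1}(k^\eps)$. Their contribution to $\tilde S_{n+1}(k^\eps)$ is bounded.

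\emph{The two ends.} Here the partial sums are $L^+=(\eps,K^+)$ and $L^-=(K^-,-\eps)$, where $K^\pm=K+O(\eps)$. Write the length attached to $\pm\eps$ as $\eps^{-1/H}r$, and let $\Delta\in\R_+^n$ be the other lengths. The variance in the definition of $G(L^\pm)$ equals
\begin{gather*}
r^{2H}+V(K^\pm,\Delta)\pm2\eta\zeta^\pm,\\
\zeta^\pm=H\int_0^{s_n}\phi^\pm(s)\Big((r+\eps^{1/H}s)^{2H-1}-(\eps^{1/H}s)^{2H-1}\Big)ds .
\end{gather*}
Here $s$ is the distance from the interval attached to $\pm\eps$, and $\phi^\pm$ takes the value $K_j^\pm$ on the corresponding interval of length $\Delta_j$. As $0<2H-1<1$, we have
$$
|\zeta^\pm|\le Cr^{2H-1}s_n,\qquad \zeta^\pm\to Hr^{2H-1}\sum_jK_j\Delta_j .
$$
Since $\eps\cdot\eps^{-1/H}=\eta^{-1}$,
$$
G(L^\pm)=\pm\frac{\lambda_0}\eta G(K^\pm)\pm K_1^\pm\cdots K_n^\pm\iint e^{-(r^{2H}+V(K^\pm,\Delta))/2}\,\frac{e^{\mp\eta\zeta^\pm}-1}\eta\,dr\,d\Delta .
$$
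By \eqref{lnd}, the variance is at least $c(r^{2H}+\sum_j\Delta_j^{2H})$, both with and without the cross term. The integrand is therefore dominated by $Cr^{2H-1}s_n\exp(-c(r^{2H}+\sum_j\Delta_j^{2H}))$. As $\int_0^\infty Hr^{2H-1}e^{-r^{2H}/2}\,dr=1$, the second term, including its sign, tends to $-\tilde G(K)$ in both cases. The two first terms add up to
$$
\lambda_0\eta^{-1}\big(G(K^+)-G(K^-)\big)=O(\eps^{2-1/H})=o(1).
$$
So all $n+2$ places together contribute $\tilde G(K)-2\tilde G(K)+o(1)$ to $S_{n+1}(k^\eps)$. Summing over the orderings of $k$ proves the first relation in \eqref{soft}.

In $\tilde G(L^\pm)$ the integrand has the additional factor $\pm\eta^{-1}r+\sum_jK_j^\pm\Delta_j$. Dominated convergence gives $\eta^2\tilde G(L^\pm)\to\lambda_1G(K)$ for both signs, which proves the second relation.
\end{proof}

We now combine kernels of different orders in one drift. Consider vectors $k^l\in\mathcal O_{n_l}$, $l=1,\dots,d$, where all $n_l\ge2$ are even, and put $M=\max_l(n_l+1)$. Call this system \emph{free} if its entries are rational and, in every integer relation
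$$
\sum_{l,j}\nu_{l,j}k_j^l=0\qquad\text{with}\qquad\sum_{l,j}|\nu_{l,j}|\le M,
$$
the coefficient $\nu_{l,j}$ depends only on $l$. This excludes finitely many proper subspaces of the product of the hyperplanes $\sum_jk^l_j=0$. Hence free systems are dense in $\prod_l\mathcal O_{n_l}$. In a free system the numbers $\pm k_j^l$ are non-zero and distinct.

\begin{lemma}\label{lem:super}
For a free system, real $c_0,\dots,c_d$ and $\tau>0$, let
$$
g_\tau(y)=\tau c_0+2\sum_{l=1}^d\tau^{1/(n_l+1)}\Big(c_l\cos k_0^ly+\sum_{j=1}^{n_l}\cos k_j^ly\Big).
$$
Then, as $\tau\to0$,
\begin{equation}\label{limit}
\frac{v(\theta g_\tau)}{\tau\theta}\to c_0+2\sum_{l=1}^d(-1)^{n_l/2}c_lS_{n_l}(k^l)\,\theta^{n_l}.
\end{equation}
The convergence is uniform for bounded $c_l$, bounded complex $\theta$, and $H$ in a compact subset of $(1/2,1)$. For complex $\theta$ and small $\tau$ the left side is defined by its power series.
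\end{lemma}
\begin{proof}
The functions $g_\tau$ have a common period, and $|g_\tau|_1\le C\tau^{1/M}$ for $\tau\le1$. By Theorem~\ref{th:series}(ii), the left side is $\tau^{-1}\sum_{n\text{ even}}\theta^nv_n(g_\tau)$, and the terms with $n+1>M$ add up to $O(\tau^{1/M})$.

Each remaining term is a finite sum over tuples of frequencies of $g_\tau$ that have zero sum and odd length at most $M$. For such a tuple, let $\nu_{l,j}$ be the number of occurrences of $k_j^l$ minus that of $-k_j^l$. By freeness, $\nu_{l,j}=\nu_l$. Since the length is odd, either the tuple contains the frequency $0$, or some $\nu_l\ne0$. In the second case it contains all entries of $k^l$ or all entries of $-k^l$. In either case the corresponding Fourier coefficients supply a factor $O(\tau)$, and any further entry makes the product $o(\tau)$.

Thus only the tuple $(0)$ and the orderings of the vectors $\pm k^l$ contribute to the limit. As $S_n(-k)=S_n(k)$ for even $n$, we obtain \eqref{limit}.
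\end{proof}

\begin{theorem}\label{th:univ}
Let $b=1$, $R>0$ and $\eps>0$.
\begin{enumerate}[(i)]
\item Fix $H\in(1/2,1)$. For every even continuous function $\mu$ on $[-R,R]$ there is a trigonometric polynomial $a$ with $\av a=\mu(0)$ and $|m-\mu|<\eps$ on $[-R,R]$.
\item Fix $H\in(1/2,1)$. For all $0<\theta_1<\dots<\theta_d\le R$ there is a trigonometric polynomial $a$ with $\av a=1$ and
$$
\mathcal N\cap[-R,R]=\{\pm\theta_1,\dots,\pm\theta_d\}.
$$
The speed changes sign at each of these points.
\item For every continuous function $\mu$ on a compact set $\mathcal K\subset(0,\infty)\times(1/2,1)$ there is a single trigonometric polynomial $a$ with $\av a>0$ such that $|m(\theta,H)/\av a-\mu(\theta,H)|<\eps$ on $\mathcal K$. Here $m(\theta,H)$ is $m(\theta)$ for the Hurst index $H$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $H$ and $d\ge1$. By Lemma~\ref{lem:nonzero} and continuity, there is a free system with $n_l=2l$ and $S_{2l}(k^l)\ne0$ for $l=1,\dots,d$. The right side of \eqref{limit}, which we denote by $\Pi_c(\theta)$, then runs through all even real polynomials of degree at most $2d$. Put
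$$
a(x)=\tau^{-1}g_\tau(Nx),\qquad\text{where }N^{1/H-1}=\tau^{-1}.
$$
Then $\av a=c_0$. By \eqref{symm}, the function $m=m_{c,\tau}$ of this coefficient is the left side of \eqref{limit}.

(i) Approximate $\mu$ by an even polynomial with the same value at $0$, and take $\tau$ small.

(ii) Set $c_0=1$. The map $\Lambda:(c_1,\dots,c_d)\mapsto(\Pi_c(\theta_j))_{j\le d}$ is an affine bijection of $\R^d$, by the Vandermonde determinant. Define $\Lambda_\tau$ in the same way with $m_{c,\tau}$ in place of $\Pi_c$. For small $\tau$ the map $x\mapsto x-\Lambda_\tau(\Lambda^{-1}x)$ is continuous on the closed unit ball, because the series for $m_{c,\tau}$ converges uniformly. By Lemma~\ref{lem:super} this map tends to zero uniformly. Brouwer's theorem gives it a fixed point $x_\tau$, and $x_\tau\to0$.

For $c=\Lambda^{-1}x_\tau$ the function $m_{c,\tau}$ vanishes at all the points $\pm\theta_j$. As $\tau\to0$, it converges to $\prod_j(1-\theta^2/\theta_j^2)$ uniformly on the complex disc $|\theta|\le R+1$. By Rouch\'e's theorem, for small $\tau$ it has exactly $2d$ zeros in this disc, counted with multiplicity. So these zeros are simple, and there are no others.

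(iii) Let $J\subset(1/2,1)$ be a compact interval containing all values of $H$ that occur in $\mathcal K$. Fix an even $n\ge2$, and let $\mathcal L$ be the closed linear span in $C(J)$ of the functions $H\mapsto S_n(k)$, $k\in\mathcal O_n$. By \eqref{Gbound}, $\mathcal L$ is invariant under multiplication by $N^{n(1-1/H)}$ for all $N>0$. These multipliers span a dense subalgebra of $C(J)$ by the Stone--Weierstrass theorem, so $\mathcal L$ is an ideal. By Lemma~\ref{lem:nonzero} its elements have no common zero. Hence $\mathcal L=C(J)$.

Since $\theta>0$ on $\mathcal K$, the function $\mu-1$ is a uniform limit of finite sums $\sum_{l\ge1}\theta^{2l}\mu_l(H)$ with $\mu_l\in C(J)$. Therefore $\mu$ is within $\eps/2$ of an expression of the form on the right of \eqref{limit}, with $c_0=1$ and with repetitions among the $n_l$ allowed. An arbitrarily small perturbation of the vectors $k^l$ makes the system free. Now take $a=g_\tau$ with $\tau$ small, and note that $\av a=\tau$.
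\end{proof}

Part (ii) and Corollary~\ref{cor:discrete} together describe all inconsistency sets in a bounded window. The empty set is realized by $a=b=1$.

\begin{corollary}
Fix $H\in(1/2,1)$ and $R>0$. A subset of $[-R,R]$ equals $\mathcal N\cap[-R,R]$ for some coefficients satisfying (P) and $\av{a/b^2}\ne0$ if and only if it is finite, symmetric and does not contain $0$.
\end{corollary}

\subsection{Inconsistency for almost constant drift}

The coefficients constructed above oscillate strongly, so one could still hope for consistency when $a$ is mostly positive. By Corollary~\ref{cor:discrete}, the condition $\sup|a-1|\le1$ is sufficient unless $a\equiv0$. The next theorem shows that the supremum cannot be replaced by an integral.

\begin{theorem}\label{th:comb}
Let $H\in(1/2,1)$, $b=1$, $\theta_*>0$ and $\eps\in(0,1)$. Let $\Phi:\R\to[0,\infty)$ be continuous with $\Phi(1)=0$. There is an infinitely differentiable periodic function $a\le1$ such that
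\begin{enumerate}[(i)]
\item $a=1$ outside a fraction $\eps$ of the period, $\av{|a-1|}<\eps$ and $\av{\Phi(a)}<\eps$;
\item $\theta_*\in\mathcal N$, so both estimators are inconsistent at $\theta_*$;
\item for all sufficiently large $\theta$, the almost sure limit of $X_t/t$ is negative.
\end{enumerate}
\end{theorem}
\begin{proof}
We use $2N$ negative teeth of width $\ell$. Their total width is of order $N\ell$, while the energy that the noise needs to cross $N$ of them will be at least of order $N\ell^{2-2H}$.

We may assume that $\Phi(x)\ge|x-1|$. Choose $\delta>0$ with $4\delta\max_{[-1,1]}\Phi<\eps/2$; then $4\delta<\eps$. Choose $\gamma$ with $1<\gamma<1/(2-2H)$. We will take first $M\ge2$ and then the integer $N$ large. Put $d=\delta/N$ and $\ell=N^{-\gamma}$, so that
$$
N\ell\to0,\qquad N\ell^{2-2H}\to\infty\qquad(N\to\infty).
$$
Divide $[0,2\delta]$ into $2N$ cells of length $d$. The central interval of length $\ell$ in a cell is its tooth. Let $g$ be a smooth $1$-periodic function with $-M\le g\le1$ such that
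$$
g=1\text{ on }[3\delta,1-\delta],\qquad g\le-1\text{ on }[0,2\delta],\qquad g=-M\text{ on the teeth},
$$
and $g\ge-1$ outside the intervals of length $2\ell$ concentric with the teeth. Then $\av{\Phi(g)}\le\eps/2+4N\ell\max_{[-M,1]}\Phi$, so $g$ satisfies (i) for large $N$.

\emph{Step 1. For suitable $M$ and all large $N$, no solution of $\dot y=g(y)+u$ with $[u]\le4$ crosses $[0,\delta]$, $[\delta,2\delta]$, or an integer translate of one of them, from left to right.}

Suppose that such a crossing occurs. There are then non-overlapping time intervals $I_1,\dots,I_N$ such that, during $I_j$, the path stays in the $j$th cell and passes from its left end to its right end. Since $g<0$ there, $\int_{I_j}u\ge d$.

Let $A=\{t:u(t)>M/2\}$. By \eqref{sobolev}, $\int_Au\le(M/2)^{1-q}\norm u_{L_q}^q\le CM^{1-q}$. Fix $M$, independently of $N$ and $u$, so that this is at most $\delta/4$. Then at least $N/2$ indices $j$ satisfy $\int_{I_j\cap A}u\le d/2$, and hence also $\int_{I_j\setminus A}u\ge d/2$. For these indices
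$$
|I_j\cap A|\le d/M\le|I_j\setminus A| ,
$$
so $z=(u-M/2)^+$ vanishes on at least half of $I_j$.

Let $J\subset I_j$ be a time interval during which the path stays in the tooth and crosses it. Then $\int_Ju=\ell+M|J|$, and by H\"older's inequality
$$
|J|^H\norm z_{L_q(I_j)}\ge\int_Jz\ge\ell+|J|\ge\ell^{1-H}|J|^H .
$$
Apply \eqref{poincare} on each of these intervals $I_j$ and use $|z(t)-z(s)|\le|u(t)-u(s)|$. Summing over $j$, we get $16\ge[u]^2\ge cN\ell^{2-2H}$. This is false for large $N$. We fix such an $N$.

\emph{Step 2. Moving left takes less energy than moving right.} Let $y(0)=\delta$, and fix $t_0>1$ with $4t_0^H<t_0$. We claim that $y(t_0)<\delta$ whenever $[u]\le4$. By Step 1 the path never reaches $2\delta$, and if it reaches $0$, it never returns to $\delta$. Otherwise it stays in $(0,2\delta)$ up to time $t_0$, and then $y(t_0)\le\delta-t_0+4t_0^H<\delta$ by \eqref{sobolev}.

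On the other hand, $\norm{\ind_{[0,1]}}_H=1$, so there is $u$ with $[u]=3$ and $\int_0^1u=-3$. For this $u$ we have $y(1)\le\delta-2<-1$. By Step 1 the path cannot then cross $[-1,\delta-1]$, so $y(t_0)<\delta-1$.

\emph{Step 3. The speed is negative for large $\theta$.} Take the flow with drift $\theta g$ and put $Z_t=\varphi_{0,t/\theta}(\delta)$. Then $dZ=g(Z)\,dt+\theta^{-H}d\tilde B$ for an fBm $\tilde B$, and $Z_{t_0}$ is a continuous function of the driving path. We use Schilder's theorem for Gaussian measures \cite[Section 3.4]{DS}. It says that $\theta^{-H}\tilde B$ satisfies the large deviation principle in $C[0,t_0]$ on the scale $\theta^{2H}$, the rate function being half the squared Cameron--Martin norm. By the duality in \eqref{sobolev}, this rate function is $\omega\mapsto\frac12\inf\{[u]^2:\omega=\int_0^\cdot u\text{ on }[0,t_0]\}$. Step 2 gives, as $\theta\to\infty$,
$$
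\Prob(Z_{t_0}\ge\delta)\le e^{-(8+o(1))\theta^{2H}},\qquad\Prob(Z_{t_0}<\delta-1)\ge e^{-(9/2+o(1))\theta^{2H}}.
$$
The variable $\nu=\lceil Z_{t_0}-\delta\rceil$ has fourth moment bounded uniformly in $\theta\ge1$. By H\"older's inequality,
$$
\E\nu\le C\,\Prob(Z_{t_0}\ge\delta)^{3/4}-\Prob(Z_{t_0}<\delta-1),
$$
which is negative for large $\theta$ since $6>9/2$. By \eqref{subadd}, $v(\theta g)<0$ for these $\theta$.

Finally, $v(\theta g)/\theta$ is continuous and tends to $\av g>0$ as $\theta\to0$. So it vanishes at some $\theta_0>0$. Put $a(x)=g(sx)$, where $s^{1-1/H}\theta_*=\theta_0$. This does not affect (i). By \eqref{symm}, $v(\theta a)=s^{1/H-1}v(s^{1-1/H}\theta g)$, which gives (ii) and (iii).
\end{proof}

\subsection{The simulated example}

\begin{corollary}
Let $a(x)=2\cos x+1$ and $b(x)=2\sin x+3$. Then both estimators are strongly consistent for every $\theta\in\R$ and every $H\in(1/2,1)$.
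\end{corollary}
\begin{proof}
With $y=F(x)$ we have $d/dy=b\,d/dx$. Therefore
$$
f'=-\frac{4+6\sin x+2\cos x}{b(x)},\qquad f''=\frac{4+6\sin x-10\cos x}{b(x)}=3-5f .
$$
So $f=3/5+f_0$, where $f_0$ is a translate of a multiple of $\sin(\sqrt5\,y)$. In particular $m(0)=3/5$, and $v(\theta f_0)=0$ by Lemma~\ref{lem:speed}. The function $z\mapsto v(\theta f_0+z)$ is non-decreasing, unbounded and analytic, hence strictly increasing. Taking $z=3\theta/5$ shows that $m(\theta)>0$ for all $\theta\ne0$. Theorem~\ref{th:crit}(i) applies.
\end{proof}

The poor values reported for this example in \cite[Section 3]{MRSS}, at $n=6$, are therefore not caused by a lack of consistency.

\begin{remark}
The inconsistency statements concern the two estimators of \cite{MRSS}. They do not say that $\theta$ cannot be estimated in another way. In Theorems~\ref{th:univ} and~\ref{th:comb}, the period, the supremum norm and the Lipschitz constant of $a$ depend on the prescribed data. We do not know whether $\mathcal N$ can be infinite when $\av{a/b^2}\ne0$.
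\end{remark}

\end{document}
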